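# GRADIENT DESCENT CAN CLIMB THE BOUND: LIMITS OF TRANSPORT-WEIGHTED MULTI-SOURCE PARTIAL DOMAIN ADAPTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MS-WARMPOT runs gradient descent on the computable part of a target-loss bound, in which partial transport plans weight the source samples. We show that the guarantee for minimizers of this objective does not extend to trained predictors. Our constructions use exact plans covering the whole target, the absolute loss, and features that are affine in box-constrained parameters. In each, a predictor fits all source and target labels and has an arbitrarily small bound. Yet from every initialization, gradient descent reaches a predictor whose target loss is bounded away from zero. Two parameters suffice if a plan may concentrate on one source class. Logarithmically many three-class sources suffice whenever the transport is partial. Under the cost used in the bound, a training round can at most double the objective, and the factor two is optimal. Adding a multiple of the source loss to the partial transport cost guarantees descent if and only if the multiple is one.

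## 1 INTRODUCTION

In multi-source partial domain adaptation (MSPDA), a learner receives labeled samples from several sources with different label sets, together with an unlabeled target sample. Source classes that do not occur in the target can mislead the learner, so MSPDA methods typically assign weights to the source samples. Naram et al. (2026) obtain such weights from partial optimal transport. They bound the target loss by weighted source losses, one partial Wasserstein distance per source, and remainder terms. Their algorithm, MS-WARMPOT, applies stochastic gradient descent to the first two components.

The natural next step is a guarantee for the trained predictor. Since the objective is nonconvex, global convergence is too much to expect. A much weaker property is plausible: if some predictor has a very small bound, then training started at that predictor should retain a small target loss.

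We prove that even this property fails. The transport plans are chosen without regard to the source loss that they weight, so the objective can jump upward when a plan changes. Gradients do not detect these jumps, and we show that the jumps can compound geometrically.

Our contributions are as follows. They concern exact plans that cover the whole target, and the lower bounds use affine features, a fixed linear head, and the absolute loss.

- We construct noise-free two-parameter instances with $D$ classes per source on which a perfect predictor has bound $e^{-\Omega(D)}$. If a plan may concentrate on one class, then training with the cost of the bound ends at target loss $1/2$ from every initialization.
- For every source-mass parameter $\beta<1$, we construct $O(\log(1/\varepsilon))$ three-class sources on which a perfect predictor has bound at most $\varepsilon$ and training ends at loss $\Omega(1-\beta)$. If these sources are pooled, the perfect predictor is a stationary global minimizer.
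- We bound the growth of the objective in one training round, sharply for the cost of the bound. We also rule out the failure for exact training on noise-free data with frozen features, provided that the feature cost is sufficiently large.
- Within a one-parameter family of transport costs, we identify the only one that guarantees descent.

## 2 LITERATURE REVIEW

Courty et al. (2017) transport joint feature-label distributions and alternate between the plan and the predictor. Both updates decrease the same function. This remains true when an unweighted source loss is added, as in Damodaran et al. (2018). WARMPOT (Naram et al., 2025) and its multi-source extension (Naram et al., 2026) let the plan weight the source loss, which removes this common objective. Ramesh et al. (2026, Appendix C) observe, for a fused Gromov–Wasserstein problem, that gradients miss effects acting only through changes of the coupling. We quantify how large such effects can be for WARMPOT.

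Known counterexamples for domain alignment exhibit predictors with a small training objective and a large target loss (Zhao et al., 2019; Johansson et al., 2019). In our instances, every predictor with a small objective is accurate. The failure is that training moves away from all such predictors.

The closest earlier result comes from performative prediction (Perdomo et al., 2020), where the data distribution depends on the model. Miller et al. (2021, Proposition 2.1) show that the unique stable point of retraining can maximize the performative risk, and Anagnostides et al. (2026) show that stable points are hard to compute. In both works, the loss and the map from models to distributions are designed for the construction. Here, the algorithm prescribes that map. Moreover, the map minimizes a quantity within a constant factor of the training objective, and our lower bounds hold however close this factor is to one. The compounding of small multiplicative errors also appears in the study of best-response dynamics by Balcan et al. (2009).

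## 3 THEORETICAL RESULTS

Section 3.1 defines the objective and the training procedures. Section 3.2 presents the lower bounds, and Section 3.3 gives complementary upper bounds.

### 3.1 Problem Setup and Training Procedures

Source $k\in\{1,\dots,K\}$ provides samples $(x_i^{(k)},y_i^{(k)})$, $i=1,\dots,n_k$. The target sample is $(\tilde x_j,\tilde y_j)$, $j=1,\dots,n_t$, and its labels are unobserved. Labels and predictions are real numbers, and a *class* is a label value. A hypothesis is a composition $w=g\circ f$ with $g$ being $\gamma$-Lipschitz. The loss $\ell$ is a $[0,1]$-valued metric that is $\zeta$-Lipschitz in each argument. The empirical target loss is $L(w)=\frac1{n_t}\sum_j\ell(w(\tilde x_j),\tilde y_j)$. We call $w$ *perfect* if it fits every source and target sample exactly.

As in all experiments of Naram et al. (2026), the whole target is transported ($\alpha_k=1$ in their notation). For $\beta_k\in(0,1]$, a *feasible plan* $\Pi$ thus consists of $K$ nonnegative matrices $\Pi^{(k)}$ with column sums $1/n_t$ and row sums at most $1/(\beta_kn_k)$. For $\eta_1,\eta_2>0$, define

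$$C(w,\Pi)=\frac1K\sum_{k,i,j}\Pi^{(k)}_{ij}\Big[\eta_1\|f(x_i^{(k)})-f(\tilde x_j)\|+\eta_2\,\ell(y_i^{(k)},w(\tilde x_j))\Big],\tag{1}$$

$$S(w,\Pi)=\frac1K\sum_{k,i,j}\Pi^{(k)}_{ij}\,\ell(w(x_i^{(k)}),y_i^{(k)}),\qquad F=C+S.\tag{2}$$

Given $\tau\ge0$, a plan is *optimal at $w$* if it minimizes $C(w,\cdot)+\tau S(w,\cdot)$. For such a plan, we write $J(w)=F(w,\Pi)$. Statements about $J$ hold for every way of breaking ties. MS-WARMPOT is the case $\tau=0$, and its objective is $KJ$.

For $\tau=0$, $\eta_1=\zeta\gamma$ and $\eta_2=1$, Theorem 3.2 of Naram et al. (2026) states that

$$L(w)\le\mathcal B(w):=J(w)+L_f,\tag{3}$$

where $L_f=\min_{g'}\{S(g'\circ f,\Pi)+L(g'\circ f)\}-\min_{g'}S(g'\circ f,\Pi)$, with minima over the admissible classifiers. If $w$ is perfect, then $L_f=0$.

A *round* of training selects a plan $\Pi$ that is optimal at $w$ and replaces $w$ by any $w'$ with $F(w',\Pi)\le F(w,\Pi)$. The round is *exact* if $w'$ minimizes $F(\cdot,\Pi)$. A hypothesis is *stationary* if some exact round leaves it unchanged.

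**Definition 3.1.** In an *affine instance*, the parameter $\theta$ ranges over a box $\Theta\subset\mathbb R^d$, each input is a matrix $x\in\mathbb R^{2\times(d+1)}$, and

$$f_\theta(x)=x\,(1,\theta)^T,\qquad g(v_1,v_2)=v_1,\qquad \ell(y,y')=\min\{1,|y-y'|\}.$$

The truncation is never active in $C$, $S$ or $L$ on $\Theta$. The label sets of the domains are pairwise distinct, and every target label occurs in a source.

Affine features arise, for example, by linearizing a network around pretrained weights. In an affine instance, $\zeta=\gamma=1$ and $F(\cdot,\Pi)$ is convex. We identify $\theta$ with its hypothesis and extend $F$ to $\mathbb R^d$ using the absolute loss. *Gradient descent* is the iteration

$$\theta^{n+1}=\operatorname{proj}_\Theta(\theta^n-\delta_nv^n),\qquad v^n\in\partial_\theta F(\theta^n,\Pi^n),\tag{4}$$

where $\Pi^n$ is optimal at $\theta^n$, $\delta_n>0$ and $\sum_n\delta_n=\infty$. Holding the plan fixed in (4) discards no gradient information: a unique optimal plan is locally constant, so $J$ and $F(\cdot,\Pi)$ agree near such a point.

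We call $\bar\theta$ a *global trap* if it is the only stationary point, and if every run of gradient descent or of exact rounds reaches $\bar\theta$ in finitely many steps and stays there. This covers all initializations, step sizes and tie-breaking rules.

### 3.2 Lower Bounds on the Empirical Target Loss

Our first result covers the regime in which one source class can supply the whole target.

**Theorem 3.2.** *Let $\tau=0$, $\eta_1,\eta_2>0$ and $1<\rho<1+1/\eta_1$. There is a constant $A=A(\eta_1,\eta_2,\rho)$ such that, for all $K\ge1$ and $D\ge4$, some affine instance with two parameters, $D$ classes per source and one sample per class satisfies the following whenever all $\beta_k\le1/D$.*

1. *The hypothesis $\theta=0$ is perfect, and $\max\{J(0),\mathcal B(0)\}\le A\rho^{-D}$.*
2. *For all $\theta$ and all feasible $\Pi$, we have $L(\theta)\le A\,F(\theta,\Pi)$.*
3. *There is a global trap, and its target loss is $\eta_1/(\eta_1+\eta_2)$.*
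4. *From a suitable initialization with $J>0$, each of $D-3$ consecutive exact rounds multiplies $J$ by $\rho$.*

The proof is given in Appendix B. By the first two claims, minimizing the objective would solve the adaptation problem. By the third, training fails even when it starts at the solution.

For example, let $\eta_1=\eta_2=1$ and $D=21$, the number of classes per source in the Office-31 experiments of Naram et al. (2026). The construction then gives $\mathcal B(0)<0.0015$, while the trained predictor has loss $1/2$. Their annealing schedule for that dataset ends with $\beta_k<1/21$. Their mini-batches contain one sample per class, so on our instance the mini-batch gradients coincide with those in (4).

With several sources, neither a small $\beta_k$ nor many classes per source are needed.

**Theorem 3.3.** *Let $\eta_1,\eta_2>0$ and $\tau\ge0$ with $\tau\ne1$. There are constants $a,A>0$, depending only on these three numbers, such that for every $\beta\in(0,1)$ and every sufficiently small $\varepsilon>0$, some affine instance with $K\le A\log(1/\varepsilon)$ three-class sources and at most $K+1$ parameters satisfies the following whenever all $\beta_k\le\beta$.*

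1. *The hypothesis $\theta=0$ is perfect, and $\max\{J(0),\mathcal B(0)\}\le\varepsilon$.*
2. *For all $\theta$ and all feasible $\Pi$, we have $L(\theta)\le F(\theta,\Pi)/\eta_2$.*
3. *There is a global trap, and its target loss is at least $a(1-\beta)$.*
4. *If the sources are pooled into one source with parameter $\beta$, then $\theta=0$ is stationary and has objective value zero.*

The proof is given in Appendix C. Its mechanism is simplest for $\tau=0$. Moving a correctly fitted source point to distance $c$ from the target costs $\eta_1c$. The plan then replaces this point by a slightly closer outlier whose residual is almost $c$. Fitting the outlier lowers the objective by almost $(1+\eta_1)c$. This gain pays for moving a point of the next source farther away, and the process repeats at a larger scale.

Both proofs allow the $\beta_k$ to vary between iterations within the stated ranges. They use the samples only through inequalities on class frequencies. These inequalities can be made strict, provided that $\beta_k<1/D$ in Theorem 3.2. The conclusions therefore also hold, with probability tending to one, for i.i.d. samples of a growing common size.

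### 3.3 Upper Bounds for Trained Hypotheses

We next limit the speed of the ascent. The results of this section are not restricted to affine instances.

**Theorem 3.4.** *Let $\eta=\min\{\eta_1/(\zeta\gamma),\eta_2\}$. Every round $w\mapsto w'$ satisfies*

$$J(w')\le\max\Big\{\frac{\eta+1}{\eta+\tau},\frac{\eta+\tau}{\eta+1}\Big\}J(w),\tag{5}$$

$$J(w')\le J(w)+|1-\tau|\max_k\Big(\frac1{\beta_k}-1\Big),\tag{6}$$

*where $J(w)$ is evaluated at the plan used in the round.*

For MS-WARMPOT, the factor in (5) is $1+1/\eta$. By Theorem 3.2, it cannot be reduced on affine instances with $\eta_1\le\eta_2$, even as an average rate over many rounds. For the cost in (3), the objective can thus grow by a factor of at most $2^n$ in $n$ rounds, and no smaller base is valid.

The next result shows that feature learning is essential to the noise-free failure when the feature cost is large.

**Proposition 3.5.** *Let $\tau=0$ and $\eta_1>\eta_2\zeta\gamma$. Suppose that all hypotheses share one feature extractor and that $w^\star$ is perfect. Then the output $w'$ of any exact round, and hence any stationary hypothesis, satisfies*

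$$L(w')\le\frac{\eta_1+\eta_2\zeta\gamma}{\eta_2(\eta_1-\eta_2\zeta\gamma)}\,J(w^\star).\tag{7}$$

Both results are proved in Appendix D. Theorems 3.2 and 3.3 allow $\eta_1>\eta_2$, so once the features are learned, (7) fails for every finite constant.

## 4 ALGORITHM: RESTORING DESCENT IN MS-WARMPOT

The preceding results suggest setting $\tau=1$, that is, solving

$$\min_w\ \min_\Pi\ \{C(w,\Pi)+S(w,\Pi)\}.\tag{8}$$

This only requires adding the loss of each source sample to its row of the cost matrix. Choosing sample weights and a model by minimizing one objective is a classical principle, used for instance in self-paced learning (Kumar et al., 2010). Our results show that here it must be followed exactly.

**Corollary 4.1.** *Fix $\eta_1,\eta_2>0$, $\tau\ge0$ and a common value $\beta_k=\beta$. If $\tau=1$ or $\beta=1$, then on every affine instance no round increases $J$, and $J$ has a stationary global minimizer. Otherwise, there is $a'>0$ such that, for every $\varepsilon>0$, some affine instance has $J(0)\le\varepsilon$ and a global trap with $J\ge a'$.*

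*Proof.* In the first case, (6) gives descent. Moreover, the optimal plans are the minimizers of $F(w,\cdot)$, because $S$ does not depend on the plan when $\beta=1$. A joint minimizer of $F$ exists by compactness, and it is stationary. The second case follows from Theorem 3.3 with $a'=\eta_2a(1-\beta)$. ∎

The change of plans preserves the bound. For any $w'=g'\circ f$, the triangle inequality gives

$$\ell(w(\tilde x),\tilde y)\le\ell(w(\tilde x),y)+\ell(y,w'(x))+\zeta\gamma\|f(x)-f(\tilde x)\|+\ell(w'(\tilde x),\tilde y).$$

Averaging over a feasible plan, minimizing over $g'$, and using $S(w,\Pi)\ge\min_{g'}S(g'\circ f,\Pi)$ yields (3) for that plan. The plans in (8) minimize the computable part of this bound, although they may change $L_f$. On both constructions, rounds with $\tau=1$ started at $\theta=0$ keep the target loss within a constant multiple of $J(0)$.

We do not claim that (8) is free of poor local minima, or that the factor $1-\beta$ in Theorem 3.3 is optimal. Our lower bounds are worst-case statements. They do not cover the neural approximation of the transport problem or the auxiliary losses used in the experiments of Naram et al. (2026).

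## A A CRITERION FOR GLOBAL CONVERGENCE

**Lemma A.1.** *Let $\bar\theta$ be the upper corner of $\Theta$, and let $\sigma>0$. Suppose that, whenever $\theta$ agrees with $\bar\theta$ in all coordinates preceding $r$ and $\Pi$ is optimal at $\theta$, every $v\in\partial_\theta F(\theta,\Pi)$ has $v_r\le-\sigma$. Then every run of (4) reaches $\bar\theta$ in finitely many steps and stays there, and $\bar\theta$ is the only stationary point.*

*Proof.* The projection acts on each coordinate separately. The first coordinate grows by at least $\sigma\delta_n$ per step until it reaches its upper end, where it remains. This takes finitely many steps because $\sum_n\delta_n=\infty$. The same argument then applies to each subsequent coordinate.

A point minimizes the convex function $F(\cdot,\Pi)$ on $\Theta$ if and only if some projected subgradient step fixes it. The stationary points are thus exactly the points that admit a constant run, and $\bar\theta$ is the only such point. ∎

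Below, a bound on a *slope* means a bound on the corresponding entry of every subgradient. Such bounds pass to nonnegative combinations of functions. We specify each input by its feature, which is an affine function of $\theta$.

## B PROOF OF THEOREM 3.2

**Constants.** Let $\bar t=\eta_1/(\eta_1+\eta_2)$. For $\kappa,\mu>0$, set

$$s=\frac{1+\kappa}{\rho},\qquad\sigma_0=s-\eta_2-\eta_1(1-s)\frac{\rho-1}{\sqrt{(\rho-1)^2+\mu^2}}.$$

As $(\kappa,\mu)\to(\eta_2/\eta_1,0)$, we have $\sigma_0\to(\eta_1+\eta_2)\big((1+1/\eta_1)/\rho-1\big)>0$. We may therefore fix $\kappa$ and $\mu$ such that

$$\eta_1\sqrt{\kappa^2+\mu^2}<\eta_2,\qquad\sigma_0>0.\tag{9}$$

Since $\eta_1(s-1)<\eta_1\kappa<\eta_2$, we also have $\sigma_0<s$ and $s\rho\bar t<1$. Let $N=D-2$, and define

$$y_i=\bar t\rho^{\,i-N}\ \ (1\le i\le N),\qquad \nu=\Big(|1-s|+\frac{2\eta_2}{\eta_1}\Big)y_1,\qquad M=\frac{(2+\mu)\big(1+(1+\eta_1)s\rho\big)}{\eta_1\mu}.$$

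**Instance.** Let $\theta=(u,t)\in[0,1]\times[0,\bar t]$. The target has feature $(t,0)$ and label $0$, so $L(\theta)=t$. Source $k$ consists of the following points.

| Point | Feature | Label |
|---|---|---|
| $x_0$ | $(st,\ \nu(2-u))$ | $0$ |
| $x_i$, $1\le i\le N$ | $(y_i+s(t-\rho y_iu),\ \mu y_i+M(1-u))$ | $y_i$ |
| $x'_k$ | $(y'_k,\ \Lambda)$ | $y'_k=-(1-\bar t)/k$ |

All source residuals have magnitude at most $s\rho\bar t<1$, and all labels are within distance $1$ of $t$. Hence the truncation is inactive.

Let $c_i(\theta)$ be the bracket in (1) for $x_i$, and let $F_i$ be the sum of $c_i$ and the loss on $x_i$. Choose $\Lambda$ with $\eta_1\Lambda>\max_\Theta c_0$. Every class has frequency at least $\beta_k$ and can supply the whole target. Optimal plans therefore use only the cheapest points, and never $x'_k$. For such a plan, $F(\cdot,\Pi)$ is a convex combination of the corresponding functions $F_i$.

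**Claims 1 and 2.** At $\theta=0$, every prediction equals its label. Comparing with the plan that uses only $x_0$ gives $J(0)\le2\eta_1\nu$ and $\mathcal B(0)\le2\nu$. Both are constant multiples of $\rho^{-D}$.

For $i\ge1$, (9) gives $c_i\ge\eta_1\mu y_i+\eta_2|t-y_i|\ge\eta_1\mu t$. The points $x_0$ and $x'_k$ cost at least $\eta_2t\ge\eta_1\mu t$. Thus $L\le F/(\eta_1\mu)$ for every feasible plan.

**Slope in $u$.** Write $(z,v)$ for the difference between the features of $x_i$ and of the target. Then $|z|\le2$ and $v>0$, so $v/\|(z,v)\|\ge v/(2+v)$. For $i\ge1$, we have $v\ge\mu y_i$ and $y_i\le1$. Throughout $\Theta$, the slope of $F_i$ in $u$ is therefore at most

$$(1+\eta_1)s\rho y_i-\eta_1M\frac{\mu y_i}{2+\mu}=-y_i.\tag{10}$$

Similarly, the slope of $F_0$ in $u$ is at most $-\eta_1\nu^2/(2+\nu)$.

**Optimal plans at $u=1$.** For $u=1$ and $i\ge1$, we have $c_i=c(y_i,t)$, where

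$$c(y,t)=\eta_1\big\|\big((1-s)t+\kappa y,\ \mu y\big)\big\|+\eta_2|t-y|.\tag{11}$$

By (9), this function is strictly decreasing in $y$ for $y\le t$ and strictly increasing for $y\ge t$. Also by (9),

$$c(y_1,t)<\eta_1|1-s|t+\eta_2(y_1+|t-y_1|).$$

If $t\ge y_1$, the right-hand side equals $\eta_1|1-s|t+\eta_2t\le c_0$. If $t<y_1$, it is at most $\eta_1\nu\le c_0$. Hence $x_0$ is not used.

Moreover, every cheapest point $x_i$ satisfies

$$t<\rho y_i.\tag{12}$$

For $i=N$, this follows from $t\le y_N$. For $i<N$, the opposite inequality would give $y_i<y_{i+1}\le t$, making $x_{i+1}$ strictly cheaper.

**Slope in $t$.** For $i\ge1$, the function $F_i(1,t)=c(y_i,t)+s|t-\rho y_i|$ is convex in $t\in\mathbb R$. At $t=\rho y_i$, the vector in (11) equals $y_i(\rho-1,\mu)$. The left and right derivatives there are consequently $-\sigma_0<0$ and $2s-\sigma_0>0$. So $F_i(1,\cdot)$ has the unique minimizer $\rho y_i$, and its slope is at most $-\sigma_0$ to the left of this point. By (10) and (12), Lemma A.1 applies with $\bar\theta=(1,\bar t)$.

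**Claims 3 and 4.** It remains to consider exact rounds. Every $F_i$ is strictly decreasing in $u$, so every exact round outputs $u=1$. A round from $(1,t)$ uses only indices $i\ge1$, and outputs $t'\ge y_2$. If $t\ge y_m$, it uses only indices $i\ge m$, and outputs $t'\ge\min\{\rho y_m,\bar t\}$. Hence $\bar\theta$ is a global trap, with loss $\bar t$.

At $(1,y_i)$, the unique cheapest point is $x_i$. For $i<N$, an exact round therefore moves to $(1,y_{i+1})$. Claim 4 follows by starting at $(1,y_1)$, since

$$J(1,y_i)=\big[\eta_1\|(1-s+\kappa,\mu)\|+s(\rho-1)\big]y_i.\qquad∎$$

The example in Section 3.2 uses $\rho=3/2$, $\kappa=4/5$ and $\mu=1/2$. These values satisfy (9) and give $2\nu=2.2\,(3/2)^{-18}<0.0015$.

## C PROOF OF THEOREM 3.3

Let $\theta=(\theta_0,\dots,\theta_T)\in[0,1]^{T+1}$. The target has a *near* class with feature $(0,0)$ and label $0$, and a *far* class with feature $(-\frac12+h\theta_T,\Lambda)$ and label $-\frac12$. The constants $T$, $h\le\frac12$ and $\Lambda$ are chosen below. For a source-target pair, the *transport cost*, *matching cost* and *training cost* are its coefficients in $KC$, $K(C+\tau S)$ and $KF$, respectively.

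**One source.** Each source has a level $r\in\{0,\dots,T-1\}$, a scale $c\in(0,\frac12]$, and three distinct points:

- a far point with feature $(-\frac12,\Lambda)$ and label $-\frac12$;
- an inlier with label $0$;
- an outlier with a label $y\in(0,\mu^2c]$ that no other source uses.

The remaining features and the associated constants are as follows, where $\chi=\lambda/\sqrt{\lambda^2+\mu^2}$.

| | $\tau<1$ | $\tau>1$ |
|---|---|---|
| Choice of $\lambda$ | $\frac{\eta_1}{\eta_1+1}<\lambda<\frac{\eta_1}{\eta_1+\tau}$ | $\frac{\eta_1+1}{\eta_1}<\lambda<\frac{\eta_1+\tau}{\eta_1}$ |
| Inlier, $r\ge1$ | $(0,\ c\theta_r)$ | $(c\theta_r,\ 0)$ |
| Outlier, first entry | $y+c\lambda((1+\mu)\theta_0-\theta_{r+1})$ | $y$ |
| Outlier, second entry | $c(\mu^2+M(1-\theta_0))$ | $c\lambda(2+\mu-\theta_0-\theta_{r+1})$ |
| $H$ | $\eta_1$ | $\eta_1+\tau$ |
| $U$ | $\eta_1$ | $\eta_1+1$ |
| $P$ | $\lambda(1+\eta_1\chi)$ | $\eta_1\lambda\chi$ |

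In both cases, the inlier at level $0$ has feature $(0,cH(2-\theta_0)/\eta_1)$.

When $\theta_0=1$, the matching cost between the outlier and the near class is at most $c$ times

$$(\eta_1+\tau)\lambda(1+\mu)+(2\eta_1+\eta_2)\mu^2\quad\text{or}\quad\eta_1\lambda(1+\mu)+(\eta_1+\eta_2)\mu^2,$$

for $\tau<1$ and $\tau>1$, respectively. By the choice of $\lambda$, we can fix $\mu\in(0,1]$ so small that this quantity is less than $H$ and that $P>U$. Set $M=4(2\eta_1+3)/(\eta_1\mu^2)$. The costs to the near class then have three properties.

(a) *Throughout $\Theta$, the training costs of the outliers and of the level-$0$ inliers have slopes in $\theta_0$ bounded above by a negative constant. The other inliers do not depend on $\theta_0$.*

For a level-$0$ inlier, the slope is $-cH$. For an outlier with $\tau>1$, the first entry is at most $c\mu^2$ and the second is at least $c\lambda\mu$, so the slope is at most $-cP$. For $\tau<1$, we have $\lambda<1$. The first entry then has magnitude at most $3c$, and the second is at least $c\mu^2$. The slope is thus at most $c[2(1+\eta_1)-\eta_1M\mu^2/4]=-c$.

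(b) *If $\theta_0=\theta_r=1$, the outlier has a strictly smaller matching cost than the inlier.*

Indeed, the matching cost of the inlier is then $cH$.

(c) *If $\theta_0=1$, the training cost of the outlier has slope at most $-cP$ in $\theta_{r+1}$. For $r\ge1$, the training cost of the inlier is $cU|\theta_r|$.*

For the outlier, the entry containing $\theta_{r+1}$ is at least $c\lambda\mu$, and the other entry lies in $(0,c\mu^2]$. The feature distance thus has slope at most $-c\lambda\chi$. For $\tau<1$, the residual is positive and contributes a further $-c\lambda$. The claim for the inlier follows from the table.

**All sources.** Fix $\rho\in(1,P/U)$, and let $\omega_r=T\rho^{\,r-T+1}$. At level $r$, use $m_r=\lceil2\omega_r\rceil$ sources of scale $\omega_r/m_r$. Then

$$T\le K\le A_0T,\qquad A_0=1+\frac{2\rho}{\rho-1}.$$

Set

$$h=(1-\beta)\min\Big\{\frac12,\ \frac{P}{8A_0(\eta_1+\eta_2)}\Big\}.\tag{13}$$

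All source residuals have magnitude at most $2c\le1$, and all labels and target predictions lie in $[-\frac12,\frac12]$. Hence the truncation is inactive.

Let $\beta^+=(1+\beta)/2$, and let $\pi$ be the frequency of the near class in the target. We take source samples of equal size and impose the following conditions:

- $(1-\beta)/4\le\pi\le1/2$;
- in each source, the inlier and the outlier each have frequency at least $\beta^+\pi$;
- in each source, the far point has frequency at least $\beta^+(1-\pi)$.

For $\pi=(1-\beta)/3$, we have $\beta^+(1+\pi)<1$. These conditions can therefore be met strictly, and hence with rational frequencies.

**Optimal plans.** Call a pair *crossing* if exactly one of its points is far. Choose $\Lambda$ so large that, throughout $\Theta$, the transport cost of every crossing pair exceeds the matching cost of every noncrossing pair.

An optimal plan has no crossing mass. Otherwise, we could delete that mass, refill the near class from the inlier, and refill the far class from the far point. The frequency conditions make this feasible, and it strictly lowers the matching cost.

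Either the inlier or the outlier can supply the whole near class, so only the cheaper of the two is used, unless they tie. Thus, for an optimal plan,

$$KF(\theta,\Pi)=\pi\sum_{k=1}^KG_k(\theta)+K(1-\pi)(\eta_1+\eta_2)h|\theta_T|,\tag{14}$$

where $G_k$ is a convex combination of the training costs of the inlier and the outlier of source $k$.

**Claim 3.** By (a), the slope of (14) in $\theta_0$ is uniformly negative on $\Theta$. Now let $\Pi$ be optimal at a point with $\theta_0=\dots=\theta_r=1$, where $r<T$. By (b), the sources at level $r$ supply the near class only from their outliers.

If $r+1<T$, the coordinate $\theta_{r+1}$ enters only through these outliers and the inliers at level $r+1$. By (c), everywhere on the face $\theta_0=1$, the slope of (14) in $\theta_{r+1}$ is at most

$$\pi(-P\omega_r+U\omega_{r+1})=-\pi\omega_r(P-\rho U)<0.\tag{15}$$

If $r+1=T$, then by (13) it is at most

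$$-\pi PT+K(\eta_1+\eta_2)h\le-(1-\beta)PT/8<0.\tag{16}$$

Lemma A.1 therefore applies with $\bar\theta=(1,\dots,1)$.

Every exact round outputs $\theta_0=1$. By (15) and (16), applied to levels $0,\dots,r$, an exact round started with $\theta_0=\dots=\theta_r=1$ outputs $\theta_0=\dots=\theta_{r+1}=1$. Hence $\bar\theta$ is a global trap. Its target loss is $(1-\pi)h\ge h/2$, as required.

**Claims 1 and 2.** The hypothesis $\theta=0$ is perfect by construction. At this point, consider the plan that supplies the near class from the inliers and the far class from the far points. Only the level-$0$ inliers have nonzero cost. Since $\omega_0/K\le\rho^{1-T}$, we obtain

$$\max\{J(0),\mathcal B(0)\}\le2H\max\{1,1/\eta_1\}\,\rho^{1-T}.$$

Let $T$ be the smallest positive integer for which the right-hand side is at most $\varepsilon$. Then $K\le A\log(1/\varepsilon)$ for small $\varepsilon$.

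By the choice of $\Lambda$, every pair involving the far target class has transport cost at least $(\eta_1+\eta_2)h\theta_T$. Hence $F(\theta,\Pi)\ge\eta_2(1-\pi)h\theta_T=\eta_2L(\theta)$ for every feasible plan.

**Claim 4.** For small $\varepsilon$, we have $m_0=1$ and $(1-1/K)\beta^+\ge\beta$. In the pooled sample, the inliers at levels $r\ge1$ then have total frequency at least $\beta\pi$, and the far points have frequency at least $\beta(1-\pi)$. At $\theta=0$, they supply the whole target with $C=S=0$. Since $C$ and $S$ are nonnegative, this plan is optimal and $\theta=0$ is stationary. ∎

## D PROOFS OF THE UPPER BOUNDS

**Proof of Theorem 3.4.** For every source-target pair,

$$\ell(w(x),y)\le\zeta\gamma\|f(x)-f(\tilde x)\|+\ell(y,w(\tilde x)).$$

Hence $0\le S\le C/\eta$. Let $G=C+\tau S$, and let $b_-\le b_+$ be the two numbers $1$ and $(\eta+1)/(\eta+\tau)$. Then $b_-G\le F\le b_+G$. If $\Pi$ is the plan used in the round and $\Pi'$ is optimal at $w'$, we obtain

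$$F(w',\Pi')\le b_+G(w',\Pi')\le b_+G(w',\Pi)\le\frac{b_+}{b_-}F(w',\Pi)\le\frac{b_+}{b_-}F(w,\Pi).$$

This is (5). Next, the optimality of $\Pi'$ and the identity $F=G+(1-\tau)S$ give

$$F(w',\Pi')-F(w',\Pi)\le|1-\tau|\,|S(w',\Pi')-S(w',\Pi)|.$$

Let $p$ and $p'$ be the row sums of the two plans for source $k$. They are probability vectors, and their total variation distance satisfies

$$\sum_i(p'_i-p_i)_+\le\sum_i\Big(\frac1{\beta_kn_k}-p_i\Big)=\frac1{\beta_k}-1.$$

Since $\ell$ takes values in $[0,1]$ and $F(w',\Pi)\le J(w)$, (6) follows. ∎

**Proof of Proposition 3.5.** Let $\Delta(\Pi)=\frac1K\sum_{k,i,j}\Pi_{ij}^{(k)}\|f(x_i^{(k)})-f(\tilde x_j)\|$. Since $w^\star$ is perfect, every source-target pair satisfies $\ell(y,\tilde y)\le\zeta\gamma\|f(x)-f(\tilde x)\|$. The triangle inequality then gives, for every hypothesis $v$ and every feasible $\Pi$,

$$C(v,\Pi)\ge\eta_2L(v)+(\eta_1-\eta_2\zeta\gamma)\Delta(\Pi).\tag{17}$$

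Let the round start at $w$ with plan $\Pi$, and let $\Pi^\star$ be optimal at $w^\star$. By optimality and the triangle inequality,

$$C(w,\Pi)\le C(w,\Pi^\star)\le J(w^\star)+\eta_2L(w).$$

Together with (17), this yields $(\eta_1-\eta_2\zeta\gamma)\Delta(\Pi)\le J(w^\star)$. Finally, (17) and the exactness of the round give

$$\eta_2L(w')\le F(w',\Pi)\le F(w^\star,\Pi)\le(\eta_1+\eta_2\zeta\gamma)\Delta(\Pi),$$

which proves (7). ∎
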